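\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\newcommand{\sd}{\overline{\partial}}

\title{On the superdifferential of a functional arising from\\ some discontinuous systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliding motion of a linear system under a discontinuous feedback leads to the differential inclusion $\dot x_i\in A_ix+[-a_i,a_i]\,|x|$, where $A$ is a constant matrix, $a_i\geqslant0$ and $|x|$ is the $\ell^1$ norm. A theorem of Fominyh states that the integral of the squared distance from the velocity to the right-hand side is a superdifferentiable functional, and describes its superdifferential. We give a short proof of this theorem. The superdifferential is exhibited as an affine image of the unit ball of $L^\infty$, and only the dominated convergence theorem and the Banach--Alaoglu theorem are needed. No assumption is made on the zeros of the trajectory. We measure a trajectory by the $L^2$ norm of the pair formed by it and its derivative. The original statement names the $L^2$ norm of the trajectory alone. We show that this wording fails in general, and prove it for exactly those trajectories for which it is true.
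\end{abstract}

\section{Introduction}

Feedback controls often switch when the state of a system crosses a prescribed surface. A classical example is
\begin{equation}\label{control}
u_i=-\alpha_i|x|\sign s_i(x),\quad i=\overline{1,m},\qquad |x|=\sum_{j=1}^n|x_j|.
\end{equation}
Such a control can hold the state on the surface $s(x)=0$ for a whole interval of time. This motion is called a sliding mode, and it is described by a differential inclusion \citep{Filippov,Utkin}.

\citet{Fom22} looks for solutions of this inclusion by minimizing a functional whose principal term $\varphi(x)$ is the integral of the squared distance from $\dot x$ to the set of admissible velocities. Because of the factor $|x|$, this term need not be differentiable when a coordinate vanishes on an interval. The main theorem of that paper (Theorem~6.1) states that $\varphi$ is superdifferentiable, and that its superdifferential is generated by the measurable selectors of the superdifferential of the integrand. It assumes that the time interval splits into finitely many intervals on which each coordinate is zero or keeps its sign. The theorem is restated in \citet[Theorem~5.1]{Fom24}, with the trajectory and its derivative as independent variables, and is used there to build a descent method.

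The original proof differentiates the integrand by a theorem on optimal value functions from \citet{BS}. It then uses semicontinuity and measurability of multivalued mappings, a case analysis to find an integrable majorant, Filippov's selection lemma, a covering argument and a weak closure argument. There are also general theorems on integral functionals: see \citet[Section~2.7]{Clarke} for generalized gradients and \citet[Theorem~2.3]{Dolg} for codifferentials. These apply to much wider classes of integrands, and their proofs also rest on measurable selection theorems.

The aim of this paper is a direct proof that uses none of these results. The square of the positive part is a differentiable function, so the integrand can be differentiated by the chain rule in one variable. The only nonlinear term in the answer is a weighted $\ell^1$ norm of the direction. Hence the superdifferential of the integrand is a box, and its selectors are parametrized by the unit ball of $L^\infty$. The formula for the derivative, the convexity and the compactness are all read off from this parametrization, and no partition of the time interval is needed. The pointwise superdifferential is equivalent to the one written down in \citet[Section~6]{Fom22}. Its treatment here follows the standard description of the subdifferential of the $L^1$ norm, familiar from sparse optimal control \citep{Stadler,CHW}. Our contribution is the reduction of the whole theorem to this elementary case.

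One point in the original statement needs correction. It places the superdifferential in the dual of the space of continuous functions with the $L^2$ norm, although its elements act on the derivative of the direction as well. The compactness argument of \citet{Fom22}, and the restatement in \citet{Fom24}, deal instead with pairs of functions. Section~\ref{main} proves the theorem for pairs, and for trajectories with the corresponding norm, leaving the formulas unchanged. Section~\ref{literal} proves the literal wording whenever it is true and gives an example in which it is false.

\section{Basic definitions and notations}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $A'$ for the transpose of $A$, and $\xi_+=\max\{\xi,0\}$. We put $\sign0=0$, and we let $\delta(\xi)=1$ if $\xi=0$ and $\delta(\xi)=0$ otherwise. The sign of a vector and the product $r\sigma$ of two vectors are taken coordinatewise.

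All functions of time are defined on a finite interval $[0,T]$. The spaces $C_n$, $P_n$ and $L^p_n$ consist of the $R^n$-valued functions that are, respectively, continuous, bounded and piecewise continuous, and of class $L^p$. Hilbert spaces are identified with their duals. A \emph{trajectory} is a continuous, piecewise continuously differentiable function $x$ with $\dot x\in P_n$. Trajectories form a space $X$, which we equip with the norm
\begin{equation}\label{norm}
\|x\|_X=\big\|[x,\dot x]\big\|_{L^2_{2n}}.
\end{equation}

\begin{definition}
A function $I$ on a normed space $Y$ is \emph{superdifferentiable} at $y$ if there is a convex weakly* compact set $\sd I(y)\subset Y^*$, called its \emph{superdifferential}, such that
\[
\frac{\partial I(y)}{\partial g}:=\lim_{\alpha\downarrow0}\frac{I(y+\alpha g)-I(y)}{\alpha}=\min_{w\in\sd I(y)}w(g)\qquad\text{for all }g\in Y.
\]
\end{definition}

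By the separation theorem there is at most one such set. We shall use the Banach--Alaoglu theorem \citep[Theorem~3.16]{Brezis} in the following form: the convex set
\[
\Sigma=\{\sigma\in L^\infty_n \mid \sigma(t)\in[-1,1]^n\text{ for a.e. }t\},
\]
which is the unit ball of $L^\infty_n=(L^1_n)^*$, is weakly* compact.

\section{Statement of the problem}

Let $A$ be a constant $n\times n$ matrix with rows $A_i$. Add the controls \eqref{control}, with gains $0<\alpha_i\leqslant a_i$, to the first $m$ equations of the system $\dot x=Ax$, and put $a_i=0$ for $i>m$. Following \citet{Fom22}, the motion on the switching surface is described by the inclusion
\begin{equation}\label{incl}
\dot x_i\in F_i(x):=A_ix+[-a_i,a_i]\,|x|,\qquad i=\overline{1,n}.
\end{equation}
From now on $A$ is arbitrary and $a_1,\dots,a_n$ are arbitrary nonnegative numbers. The problem is to find the superdifferential of the functional that measures the violation of \eqref{incl}.

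\section{Reduction to a variational problem}

At $\psi=\pm1$ the support function of $F_i(x)$ equals $\psi A_ix+a_i|x|$. So the distance from $z_i$ to $F_i(x)$, which \citet{Fom22} defines through this support function, is
\begin{equation}\label{h}
h_i(x,z)=\max_{\psi=\pm1}\big(\psi z_i-\psi A_ix-a_i|x|\big)_+=\big(|z_i-A_ix|-a_i|x|\big)_+ .
\end{equation}
The mapping $h=(h_1,\dots,h_n)'$ vanishes at the origin and is Lipschitz continuous on $R^{2n}$ with some constant $L$. Put $h^2=\sum_ih_i^2$ and
\[
\Phi(x,z)=\int_0^Th^2\big(x(t),z(t)\big)\,dt\quad(x,z\in L^2_n),\qquad
\varphi(x)=\Phi(x,\dot x)\quad(x\in X).
\]
A trajectory satisfies \eqref{incl} almost everywhere if and only if $\varphi(x)=0$.

\section{Differential properties of the functional $\varphi(x)$}\label{main}

We begin with the integrand. Fix a point $[x,z]$ and a direction $d=[d_1,d_2]$ in $R^n\times R^n$, and put $y=z-Ax$, $e=d_2-Ad_1$. For real $\xi,\eta$ and all small $\alpha>0$,
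\[
|\xi+\alpha\eta|=|\xi|+\alpha\big(\eta\sign\xi+|\eta|\,\delta(\xi)\big).
\]
The function $\xi\mapsto(\xi_+)^2$ has the derivative $2\xi_+$ everywhere. So \eqref{h} and the chain rule give
\[
\frac{\partial h_i^2(x,z)}{\partial d}
=2h_i\Big(e_i\sign y_i+|e_i|\,\delta(y_i)-a_i\sum_{j=1}^n\big(d_{1j}\sign x_j+|d_{1j}|\,\delta(x_j)\big)\Big).
\]
Here $h_i\,\delta(y_i)=0$, because $y_i=0$ implies $h_i=0$. Summing over $i$, we obtain
\begin{equation}\label{der}
\frac{\partial h^2(x,z)}{\partial d}=\langle q,d_1\rangle+\langle p,d_2\rangle-\sum_{j=1}^nr_j|d_{1j}|,
\end{equation}
where
\begin{equation}\label{pqr}
p_i=2h_i\sign y_i,\qquad \lambda=2\sum_{i=1}^na_ih_i,\qquad q=-A'p-\lambda\sign x,\qquad r_j=\lambda\,\delta(x_j).
\end{equation}
Since $r_j\geqslant0$, formula \eqref{der} says that $h^2$ is superdifferentiable and that its superdifferential is the box
\begin{equation}\label{box}
\sd h^2(x,z)=\big\{[q+r\sigma,\ p] \mid \sigma\in[-1,1]^n\big\}.
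\end{equation}

\begin{theorem}\label{th}
Let $A$ be any $n\times n$ matrix and let $a_1,\dots,a_n\geqslant0$.

\textup{a)} The functional $\Phi$ is superdifferentiable at every point $[x,z]$ of $L^2_{2n}$, and its superdifferential is
\[
W=\big\{[w_1,w_2]\in L^2_{2n}\ \big|\ [w_1(t),w_2(t)]\in\sd h^2(x(t),z(t))\text{ for a.e. }t\big\}.
\]
If $x,z\in L^\infty_n$, then $W\subset L^\infty_{2n}$.

\textup{b)} The functional $\varphi$ is superdifferentiable at every point $x$ of the space $X$ with the norm \eqref{norm}. That is,
\begin{equation}\label{min}
\frac{\partial\varphi(x)}{\partial g}=\min_{w\in\sd\varphi(x)}w(g)\qquad\text{for all }g\in X,
\end{equation}
where $\sd\varphi(x)$ is the convex weakly* compact set of all functionals
\begin{equation}\label{w}
w(g)=\int_0^T\langle w_1(t),g(t)\rangle\,dt+\int_0^T\langle w_2(t),\dot g(t)\rangle\,dt
\end{equation}
with $w_1,w_2\in L^\infty_n$ and $[w_1(t),w_2(t)]\in\sd h^2(x(t),\dot x(t))$ for a.e.\ $t$.
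\end{theorem}

\begin{proof}
Put $\zeta=[x,z]$ and evaluate $p,q,r$ at $\zeta(t)$. By \eqref{pqr} these functions of $t$ are measurable and are bounded by a constant multiple of $\|\zeta(t)\|$. So they belong to $L^2_n$, and to $L^\infty_n$ if $\zeta$ is essentially bounded. By \eqref{box},
\[
W=\{w^\sigma\mid\sigma\in\Sigma\},\qquad w^\sigma=[q+r\sigma,\ p].
\]
(Given an element of $W$, take $\sigma_j=(w_{1j}-q_j)/r_j$ where $r_j>0$, and $\sigma_j=0$ elsewhere.) This proves the last assertion of a). For $g=[g_1,g_2]\in L^2_{2n}$ we have
\begin{equation}\label{pair}
w^\sigma(g)=\int_0^T\big(\langle q,g_1\rangle+\langle p,g_2\rangle\big)\,dt+\int_0^T\langle\sigma,rg_1\rangle\,dt,
\qquad rg_1\in L^1_n.
\end{equation}

1) \emph{The directional derivative.} Factoring the difference of squares gives, for $0<\alpha\leqslant1$,
\[
\frac1\alpha\big|h^2(\zeta+\alpha g)-h^2(\zeta)\big|\leqslant L^2\|g\|\big(2\|\zeta\|+\|g\|\big)
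\]
at a.e.\ $t$, and the right-hand side is integrable. By dominated convergence and \eqref{der},
\begin{equation}\label{Der}
\frac{\partial\Phi(\zeta)}{\partial g}=\int_0^T\Big(\langle q,g_1\rangle+\langle p,g_2\rangle-\sum_{j=1}^nr_j|g_{1j}|\Big)dt.
\end{equation}
This is the minimum of \eqref{pair} over $\sigma\in\Sigma$, and it is attained at $\sigma=-\sign g_1$.

2) \emph{Convexity and compactness.} By \eqref{pair}, the mapping $\sigma\mapsto w^\sigma$ is affine and is continuous from the weak* topology of $L^\infty_n$ to the weak topology of $L^2_{2n}$. Hence the image $W$ of $\Sigma$ is convex and weakly compact. This proves a).

For b), take $z=\dot x$, which is bounded, and restrict the elements of $W$ to the directions $[g,\dot g]$, $g\in X$. The restrictions are exactly the functionals \eqref{w}, and they belong to $X^*$ by \eqref{norm}. Restriction is linear and weakly* continuous, so it preserves convexity and compactness.
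\end{proof}

\begin{remark}
The space $C_n\times P_n$ is dense in $L^2_{2n}$, so with the $L^2$ norm it has the same dual. Thus part a) contains Theorem~5.1 of \citet{Fom24}, where $\Phi$ carries a factor $1/2$. Neither part uses the finite partition of $[0,T]$ assumed there and in \citet{Fom22}.
\end{remark}

\begin{remark}
By \eqref{Der}, the functional $\varphi$ is G\^ateaux differentiable at $x$ if and only if $r=0$ almost everywhere. For necessity, add the derivatives in the constant directions $\pm(1,\dots,1)'$. In particular, $\varphi$ is G\^ateaux differentiable at $x$ if every coordinate of $x$ vanishes only on a set of measure zero.
\end{remark}

\section{Differential properties of the functional $\varphi(x)$ in the $L^2$ norm}\label{literal}

Theorem~6.1 of \citet{Fom22} consists of formulas \eqref{min} and \eqref{w}, with $\sd\varphi(x)$ regarded as a subset of $(C_n,\|\cdot\|_{L^2_n})^*=L^2_n$. We now decide when this is possible; the proof of Theorem~\ref{th} does not depend on this section. Let $H^1_0$ be the space of absolutely continuous $R^n$-valued functions that have a square-summable derivative and vanish at $0$ and $T$.

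\begin{proposition}\label{prop}
Let $x\in X$, and let $p$ be given by \eqref{pqr} along $[x,\dot x]$. If $p$ agrees a.e.\ with an element of $H^1_0$, then $\sd\varphi(x)$ is a convex weakly* compact subset of $(C_n,\|\cdot\|_{L^2_n})^*$. Otherwise \eqref{min} fails for every subset of this dual space.
\end{proposition}

\begin{proof}
If $p\in H^1_0$, integration by parts turns \eqref{w} into
\[
w(g)=\int_0^T\langle w_1-\dot p,\,g\rangle\,dt.
\]
So $\sd\varphi(x)$ is the projection of $W$ onto the first component, shifted by $-\dot p$. It is therefore convex and weakly compact in $L^2_n$, which gives the first assertion.

Conversely, suppose that \eqref{min} holds with some subset of $L^2_n$, and fix an element $w$ of that subset. Then $\partial\varphi(x)/\partial g\leqslant w(g)$ for all $g\in X$. Applying this to $\pm g$ and using \eqref{Der}, we get
\[
\Big|\int_0^T\langle p,\dot g\rangle\,dt\Big|\leqslant C\|g\|_{L^2_n}
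\]
for some constant $C$. By the Riesz theorem there is $v\in L^2_n$ such that, with $V(t)=\int_t^Tv(\tau)\,d\tau$,
\[
\int_0^T\langle p,\dot g\rangle\,dt=\int_0^T\langle v,g\rangle\,dt=\langle V(0),g(0)\rangle+\int_0^T\langle V,\dot g\rangle\,dt
\qquad\text{for all }g\in X.
\]
Taking $g$ constant gives $V(0)=0$, so $V\in H^1_0$. The derivatives $\dot g$ are dense in $L^2_n$, so $p=V$ almost everywhere.
\end{proof}

\begin{example}
If $x$ solves \eqref{incl}, then $p=0$ and the first case of Proposition~\ref{prop} occurs. For the second case take $n=m=1$, $A=0$, $a_1=1$ and $x(t)=e^{2t}$. This trajectory is positive, so it meets the hypothesis of \citet[Theorem~6.1]{Fom22}. Here $p(t)=2e^{2t}$ does not belong to $H^1_0$, and
\[
\frac{\partial\varphi(x)}{\partial g}=2\int_0^Te^{2t}(\dot g-g)\,dt=2e^{2T}g(T)-2g(0)-6\int_0^Te^{2t}g\,dt.
\]
This linear functional is continuous in the norm \eqref{norm}, as Theorem~\ref{th} asserts. It is not continuous in the $L^2$ norm of $g$ alone, even among directions with $g(0)=0$.
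\end{example}

\begin{thebibliography}{99}

\bibitem[Bonnans and Shapiro(2000)]{BS}
Bonnans, J.~F., and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer, New York.

\bibitem[Brezis(2011)]{Brezis}
Brezis, H. (2011). \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, New York.

\bibitem[Casas et~al.(2012)]{CHW}
Casas, E., Herzog, R., and Wachsmuth, G. (2012). Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. \emph{SIAM J. Optim.}, 22, 795--820.

\bibitem[Clarke(1983)]{Clarke}
Clarke, F.~H. (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley, New York.

\bibitem[Dolgopolik(2021)]{Dolg}
Dolgopolik, M.~V. (2021). Constrained nonsmooth problems of the calculus of variations. arXiv:2004.14061.

\bibitem[Filippov(1988)]{Filippov}
Filippov, A.~F. (1988). \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, Dordrecht.

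\bibitem[Fominyh(2022)]{Fom22}
Fominyh, A.~V. (2022). On differential inclusions arising from some discontinuous systems. arXiv:2204.11266.

\bibitem[Fominyh(2024)]{Fom24}
Fominyh, A.~V. (2024). Method for finding solution to nonsmooth differential inclusion of special structure. \emph{ESAIM Control Optim. Calc. Var.}, 30, Article 39. Theorem numbers refer to arXiv:2305.01781.

\bibitem[Stadler(2009)]{Stadler}
Stadler, G. (2009). Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. \emph{Comput. Optim. Appl.}, 44, 159--181.

\bibitem[Utkin(1992)]{Utkin}
Utkin, V.~I. (1992). \emph{Sliding Modes in Control and Optimization}. Springer, Berlin.

\end{thebibliography}

\end{document}
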